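# Synchronously Parallel Boltzmann Machines: a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering and Aarts conjectured that a synchronously parallel Boltzmann machine maximizes an extended consensus function, and proved this for limited and for full parallelism. A local condition on the generation mechanism, called coherence, is introduced which contains both cases. For every connected pattern in which each unit has at least two neighbours, the conjecture is shown to hold for generic strengths if and only if the mechanism is coherent, apart from one degenerate mechanism that is settled separately. For fair mechanisms the same criterion applies to every connected pattern containing a cycle. Whenever the criterion fails, there is an open set of strengths for which the machine avoids the maxima of both the consensus and the extended consensus. For mechanisms that can select each unit on its own, all connected patterns and all sign patterns on them are classified.

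**Keywords:** Boltzmann machines, synchronous parallelism, simulated annealing, stochastic stability, signed graphs.

## 1 Introduction

A Boltzmann machine is a symmetric network of two-state units that respond stochastically to their neighbours. If the units are updated one at a time, its stationary distribution concentrates at low temperature on the configurations of maximal consensus [Aarts & Korst, 1989]. In a synchronously parallel machine a random set of units is updated in each trial, and the stationary distribution is in general unknown.

Zwietering & Aarts [1989] conjectured that such a machine maximizes an *extended consensus function*. They gave proofs for limited parallelism, where adjacent units are never updated together, and for full parallelism, where all units are always updated together. The second case rests on the reversibility of Little's model [Peretto, 1984].

The same dynamics has been studied in several other fields. Ferrari, Frigessi & Schonmann [1993], working with a partially parallel scheme due to Trouvé, gave examples in which the limit is not supported on the optima. They also proved positive results for generic one-dimensional models and for two-dimensional ferromagnets with constant interactions. Alós-Ferrer & Netzer [2010] described the support of the limit, for given strengths and an arbitrary mechanism, through spanning trees of the configuration space. That description depends only on which sets can be selected, whereas the extended consensus depends on their probabilities. The mere fact that the conjecture can fail is therefore implicit in earlier work. Further positive results concern symmetric supermodular binary games [Alós-Ferrer & Netzer, 2015] and full parallelism on bipartite graphs, where each side has the correct marginal distribution [Gonzalez, Low, Gretton & Guestrin, 2011; see also Auletta, Ferraioli, Pasquale, Penna & Persiano, 2013].

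This paper asks for which combinations of a connection pattern and a generation mechanism the conjecture is true. We extend the two theorems of Zwietering & Aarts to a larger class of mechanisms, defined by a condition on paths of three units. We then prove that no further extension exists on any connected pattern of minimum degree at least two. To our knowledge no necessary and sufficient condition of this kind was known.

Sections 2 and 3 describe the model. Section 4 states and proves the classification. Section 5 derives its consequences for fair machines and for sign patterns, and gives examples. Section 6 summarizes the results and lists the cases that remain open.

## 2 Boltzmann Machines: Preliminaries

**Definition 1** A *connection pattern* is a simple graph $\Gamma$ on a set $\mathcal U$ of $n$ units. Throughout the paper $\Gamma$ is connected. A *strength vector* consists of a real bias $a(u)$ for each unit and a real strength $s_{uv}$, possibly zero, for each edge. Adjacency always refers to $\Gamma$, and $N(W)$ is the set of units adjacent to some unit of $W$.

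**Definition 2** For a configuration $k\in\mathcal R=\{0,1\}^{\mathcal U}$, the *consensus* and the *field* at $u$ are
$$C_k=\sum_u a(u)k(u)+\sum_{\{u,v\}\in\Gamma}s_{uv}k(u)k(v),\qquad h_k(u)=a(u)+\sum_{v\in N(u)}s_{uv}k(v).$$
Changing the state of $u$ changes the consensus by $\Delta C_k(u)=(1-2k(u))h_k(u)$. The set of maximizers of $C$ is $\mathcal R_{opt}$. The *Boltzmann distribution* at control parameter $\tau>0$ is $\mu_k\propto e^{\tau C_k}$.

We write $\mathbf 0$ for the configuration with all units off, and $y^+=\max(y,0)$.

**Definition 3** A strength vector is *generic* if $C$ has a unique maximizer and no field $h_k(u)$ vanishes.

The non-generic vectors lie in finitely many hyperplanes.

**Definition 4** To *switch* a set $W$ of units is to substitute $1-k(u)$ for $k(u)$ for all $u\in W$. Up to an additive constant this gives a consensus function on the same pattern, in which the edges leaving $W$ have changed sign. Given a sign for every edge, a cycle is *frustrated* if it has an odd number of negative edges. The signs are *balanced* if no cycle is frustrated.

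**Property 1** [Harary, 1953; Zaslavsky, 1982] Two sign assignments on a graph are related by switching if and only if they have the same frustrated cycles.

## 3 Synchronous Parallelism

In each trial a set $V\subseteq\mathcal U$ is selected with probability $G(V)$. Given the current configuration $k$, each $u\in V$ independently takes state 1 with probability $1/(1+e^{-\tau h_k(u)})$, and state 0 otherwise. The other units keep their states.

A set $V$ with $G(V)>0$ is called *generated*, and $g$ denotes the least positive value of $G$. The generated sets are assumed to cover $\mathcal U$. The chain is then irreducible and aperiodic. Its transition matrix is denoted by $P$ and its stationary distribution by $q=q^{(\tau)}$.

**The Generation Probability**

**Definition 5** Two units *collide* if they are adjacent and some generated set contains both. Two units are *locked* if they belong to exactly the same generated sets. The generation probability $G$ is called

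- *limited* if no units collide;
- *full* if $G(\mathcal U)=1$;
- *fair* if $\alpha_u=\sum_{V\ni u}G(V)$ is the same for all $u$;
- *regular* if every singleton is generated.

The last term follows Alós-Ferrer & Netzer [2010]. If the generated sets are exactly $\emptyset$ and $\mathcal U$, the machine is a fully parallel one with idle trials. **This degenerate mechanism is excluded from the theorems below.** It is settled in the remark that ends Section 4.1.

**Property 2** Let $G$ be fair or regular. If $u$ and $v$ are not locked, then some generated set contains $u$ and omits $v$.

For regular $G$ take $\{u\}$. For fair $G$, selecting $u$ without $v$ is exactly as likely as selecting $v$ without $u$.

**The Acceptance Probability**

**Definition 6** A *move* from $k$ to $l$ is given by a generated set $V$ outside which $k$ and $l$ agree. Its *cost* is
$$\sum_{u\in V}\big((1-2l(u))h_k(u)\big)^+ .$$
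A move of cost zero is *free*.

In a free move every selected unit follows the sign of its field, and a selected unit with zero field may take either state. Costs are continuous in the strengths. A move of cost $c$ has probability between $g2^{-n}e^{-\tau c}$ and $e^{-\tau c}$.

For $T\subseteq\mathcal R$ put $\Phi(T)=\sum_{k\in T,\,l\notin T}q_kP_{kl}$. The next estimate is an elementary form of standard arguments on rare transitions [Freidlin & Wentzell, 1984; Ellison, 2000].

**Lemma 1** If a sequence of moves of total cost $c$ leads from $k\notin T$ into $T$, then $q_k=O(e^{\tau c}\Phi(T))$ as $\tau\to\infty$.

**Proof**
Let the sequence have $M$ moves. The stationary chain starts in $k$ and performs them with probability at least $q_k(g2^{-n})^Me^{-\tau c}$. In that event one of the first $M$ trials enters $T$. By stationarity a given trial enters $T$ with probability $\Phi(T)$. So the event has probability at most $M\Phi(T)$. ∎

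## 4 Main Result

For configurations $k$ and $l$ put
$$
\begin{aligned}
D_{kl}&=\sum_u a(u)\big(k(u)+l(u)\big)+\sum_{\{u,v\}\in\Gamma}s_{uv}\big(k(u)l(v)+l(u)k(v)\big)\\
&=2C_k+\sum_u\big(l(u)-k(u)\big)h_k(u).
\end{aligned}\tag{1}
$$

**Definition 7** [Zwietering & Aarts, 1989] Let $k^*_V$ arise from $k$ by changing every $u\in V$ with $\Delta C_k(u)>0$. The *generalized pseudo consensus* and the *extended consensus* are
$$S_k(V)=D_{kk_V^*}=2C_k+\sum_{u\in V}\Delta C_k(u)^+,\qquad \tilde C_k=\sum_V G(V)S_k(V).\tag{2}$$
The set of maximizers of $\tilde C$ is $\tilde{\mathcal R}_{opt}$.

It follows that
$$2C_k\le\tilde C_k\le S_k(\mathcal U).\tag{3}$$
Switching relabels the configurations, preserves the chain, and changes $C$ and $\tilde C$ only by constants.

**Conjecture** [Zwietering & Aarts, 1989] As $\tau\to\infty$, $q^{(\tau)}$ tends to the uniform distribution on $\tilde{\mathcal R}_{opt}$.

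Two more notions are needed to state the classification.

**Definition 8** A *defect* is a path $(u,v,w)$ of three distinct units such that $u$ and $v$ collide and some generated set contains $w$ but not $u$. We call $G$ *coherent* if there is no defect.

Limited and full parallelism are both coherent.

**Definition 9** A strength vector is *deceptive* if
$$\lim_{\tau\to\infty}q^{(\tau)}(\mathcal R_{opt}\cup\tilde{\mathcal R}_{opt})=0$$
holds for it and for all vectors in some neighbourhood of it.

**Theorem 1** Let $\Gamma$ be a connected pattern and $G$ a generation probability.

(i) If $G$ is coherent, then the conjecture holds for every generic strength vector.

(ii) If $G$ is not coherent, then a deceptive strength vector exists in each of the following cases:

- (a) every unit has at least two neighbours;
- (b) $\Gamma$ contains a cycle, and $G$ is fair or regular.

(iii) If $\Gamma$ is a tree and $G$ is regular, then the conjecture holds for every generic strength vector.

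Deceptive vectors form an open set. In cases (a) and (b), coherence is therefore necessary and sufficient for the conjecture to hold generically. The three parts are proved in Sections 4.1, 4.2 and 4.3.

**Remark.** The conjecture holds for *all* strength vectors only if $G$ is limited. Suppose that $u$ and $v$ collide, and take $C_k=-k(u)(1-k(v))$. Then $\tilde C=\alpha_u+\alpha_v-2$ if the pair $(u,v)$ is in state 10, and $\tilde C=0$ otherwise.

If $\alpha_u+\alpha_v<2$, the conjecture gives the states 01 and 10 limiting masses $1/3$ and $0$. This is impossible, because both fields vanish in 01, so the pair moves to 10 with a fixed positive probability. If $\alpha_u=\alpha_v=1$, the conjectured limit is uniform on $\mathcal R$. But one trial from the uniform distribution leaves $u$ on with probability tending to $1/4$. In particular, the theorem of Zwietering & Aarts on full parallelism needs a proviso about vanishing fields.

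### 4.1 Coherent Parallelism

The edges joining colliding units, together with their endpoints, form the *collision graph*.

**Lemma 2** Let $G$ be coherent and not full. Then the collision graph is bipartite, and any two units on the same side of one of its components are locked.

**Proof**
Let $u,v,w$ be a path in the collision graph. Neither $(u,v,w)$ nor $(w,v,u)$ is a defect, so $u$ and $w$ are locked. Hence units joined by a walk of even length in the collision graph are locked.

Suppose that a component $K$ is not bipartite. Then all its units are locked. Let $w\notin K$ be adjacent to $v\in K$, and let $u$ collide with $v$. A generated set containing $w$ contains $u$ by coherence, and hence contains $v$. So $w$ collides with $v$, a contradiction. Thus $K=\mathcal U$, and $\mathcal U$ is the only nonempty generated set, which was excluded. ∎

When the collision graph is bipartite, call $W\subseteq\mathcal U$ *one-sided* if it meets at most one side of each component. Every singleton is one-sided.

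**Lemma 3** Let $G$ be coherent with a bipartite collision graph. If $W$ is one-sided and $V$ is generated, then $W\cap V$ is independent in $\Gamma$, and
$$W'=(W\setminus V)\cup N(W\cap V)$$
is one-sided.

**Proof**
Adjacent units of $W\cap V$ would collide and so lie on opposite sides of a component. This proves the first claim.

Let $X,Y$ be the sides of a component, named so that $W\cap Y=\emptyset$. Suppose that $W'$ contains some $v\in Y$. Then $v$ is adjacent to some $w\in W\cap V$. Choose $u\in X$ colliding with $v$. Either $u=w$, or coherence applies to $(u,v,w)$. In both cases $u\in V$. The units of $X$ are locked, so $X\subseteq V$.

If $W'$ also contained some $x\in X$, then $x\notin W\setminus V$, so $x$ would be adjacent to some $w'\in W\cap V$. These two units collide, which gives $w'\in W\cap Y$, a contradiction. ∎

The next theorem extends the known result for full parallelism on bipartite graphs, cited in Section 1. Here $\Gamma$ need not be bipartite, and reversibility is not used.

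**Theorem 2** Let $G$ be coherent with a bipartite collision graph. Then

(i) for all strengths and all $\tau$, the distributions $q$ and $\mu$ have the same marginal on every one-sided set, and

(ii) if $\mathcal R_{opt}=\{x\}$, then $q_x\to1$ and $\tilde{\mathcal R}_{opt}=\{x\}$.

**Proof**
(i) Let $\mathcal M$ be the set of distributions that agree with $\mu$ on all one-sided sets. It is closed and convex, and it contains $\mu$.

Take $p\in\mathcal M$, a one-sided $W$ and a generated $V$. The law of the states on $W$ after updating $V$ is the same as after updating only $W\cap V$. This law is determined by the marginal of $p$ on $W'$, so by Lemma 3 we may replace $p$ by $\mu$. Since $W\cap V$ is independent, updating it resamples it from its conditional law under $\mu$, and this preserves $\mu$.

Averaging over $V$ gives $pP\in\mathcal M$. Hence $q=\lim_i\mu P^i\in\mathcal M$.

(ii) Applying (i) to singletons gives $1-q_x\le n(1-\mu_x)\to0$.

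Each generated $V$ splits into two disjoint independent sets $V_1,V_2$, because all edges inside $V$ belong to the collision graph. By (2),
$$S_k(V)=C_{k^*_{V_1}}+C_{k^*_{V_2}}\le 2C_x .$$
Equality requires $k$ to agree with $x$ outside $V_1$ and outside $V_2$, that is, $k=x$. So $\tilde C_k<2C_x\le\tilde C_x$ for all $k\ne x$. ∎

**Proof of Theorem 1(i)**
By Lemma 2 and Theorem 2 only full parallelism remains. For completeness we recall the argument [Peretto, 1984; Zwietering & Aarts, 1989]. By (1), $P_{kl}=e^{\tau D_{kl}}/Z_k$, where
$$Z_k=e^{\tau S_k(\mathcal U)}\prod_u\big(1+e^{-\tau|h_k(u)|}\big).$$
Since $D$ is symmetric, $q_k\propto Z_k$. For generic strengths the product tends to 1, and $\tilde C_k=S_k(\mathcal U)$. ∎

**Remark.** For the degenerate mechanism with generated sets $\emptyset$ and $\mathcal U$, the conjecture holds generically if and only if $\Gamma$ is bipartite. If $\Gamma$ is bipartite, the proof of Theorem 2 applies unchanged.

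Otherwise take an odd cycle of length $r$. Give its units bias 1 and its edges strength $-2$, and set everything else to zero. Pairing $\mathbf 0$ with the indicator of the cycle shows that $\max D\ge r>r-1=2\max C$. For nearby vectors, $D$ is therefore maximized by some pair $k\ne l$, and both $k$ and $l$ maximize $S(\mathcal U)$. Idle trials do not affect $q$, so generically both have positive limiting mass. However, $\tilde C_k-\tilde C_l=2G(\emptyset)(C_k-C_l)$, which is nonzero for almost all strengths.

### 4.2 Incoherent Parallelism

A defect constrains only two generated sets, and only on three units. The constructions must therefore work whatever other units are selected at the same time.

In this section the name of a unit also denotes its state. Biases and strengths that are not specified are zero. Units outside a construction then have zero field and no influence, and we ignore them.

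**Lemma 4** A strength vector is deceptive if there is a set $T\subseteq\mathcal R$ such that

(i) every move leaving $T$ has positive cost,

(ii) from every configuration some sequence of free moves leads into $T$, and

(iii) $\tilde C_k<0$ for all $k\in T$.

**Proof**
Fix one sequence as in (ii) for each configuration. By continuity there are an $\eta>0$ and a neighbourhood of the vector on which these sequences cost at most $\eta$, every move leaving $T$ costs at least $2\eta$, and (iii) holds. On this neighbourhood Lemma 1 gives $q(\mathcal R\setminus T)=O(e^{-\tau\eta})$. By (3), every $k\in T$ satisfies
$$2C_k\le\tilde C_k<0=2C_{\mathbf 0}\le\tilde C_{\mathbf 0}.\tag{4}$$
So $T$ contains no maximizer of $C$ or of $\tilde C$. ∎

We first deal with locked neighbours.

**Lemma 5** Let $x,y,z$ be a path in which $x,y$ are locked and $y,z$ are not. Then a deceptive vector exists.

**Proof**
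Take $C=2xy+yz-x-y-z$, so that
$$h(x)=2y-1,\qquad h(y)=2x+z-1,\qquad h(z)=y-1.$$
Let $T_i$ be the set of configurations with $x+y=i$, and write states as words $xyz$. We make three observations.

1. Free moves lead from every configuration of $T_1$ into $T_2$. A set containing $x,y$ takes $10*$ to $01*$, and takes $011$ into $T_2$. It remains to pass from $010$ to $011$. A set containing $z$ but not $x,y$ does this directly. If no such set is generated, then one generated set contains all three units and another contains $x,y$ but not $z$. These give $010\to101\to011$.

2. From every configuration of $T_0$, a move of cost 1 that turns on $x$ leads into $T_1$.

3. A move that lowers $x+y$ by $d>0$ costs at least $d$. Indeed, it selects both $x$ and $y$, and each of them has field at least 1 when the other is on.

Choose a neighbourhood of this vector on which the cost of every move, and of each sequence in observation 1, changes by at most $0.1$. There $\Phi(T_2)=O(e^{-0.9\tau})$, so $q(T_1)=O(e^{-0.8\tau})$ by Lemma 1. Consequently
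$$\Phi(T_1\cup T_2)=O\big(e^{-0.8\tau}e^{-0.9\tau}+e^{-1.9\tau}\big)=O(e^{-1.7\tau}).$$
A second use of Lemma 1 gives $q(T_0)=O(e^{-0.6\tau})$. Thus $q(T_2)\to1$ throughout the neighbourhood.

Now lower the bias of $x$ by a small $\delta>0$. On $T_2$ the consensus equals $-\delta$ and no single change raises it, so $\tilde C=-2\delta$ there. Hence (4) holds on $T_2$ for this vector and for all nearby ones. ∎

All remaining cases use a single family of machines.

**Definition 10** A *lasso* is a path $t,z_1,\dots,z_m$ of distinct units of $\Gamma$, together with an edge $\{t,z_j\}$ of $\Gamma$, where $2\le j\le m$. Its strength vector is given by
$$C=t\big(2z_1-2z_j-\tfrac32\big)-\sum_{i=1}^{m-1}z_i(1-z_{i+1}).$$
Its *trap* $T$ is the set of configurations with $t=1$, $z_1=1$ and $z_j=0$.

With the constants $z_0=0$ and $z_{m+1}=1$, the fields are
$$h(t)=2z_1-2z_j-\tfrac32,\qquad h(z_i)=z_{i-1}+z_{i+1}-1+2t\,[i=1]-2t\,[i=j].$$
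In a free move the selected units therefore behave as follows.

- **(R1)** Unit $t$ takes state 1 if $(z_1,z_j)=(1,0)$, and state 0 otherwise.
- **(R2)** If $t=0$, then $z_i$ may copy the current state of either $z_{i-1}$ or $z_{i+1}$.
- **(R3)** If $t=1$, then $z_1$ takes state 1 and $z_j$ takes state 0.

We write $z_1\dots z_m$ as a word. By (R2), while $t=0$, any $z_i$ that agrees with $z_{i-1}$ or $z_{i+1}$ can keep its state whether or not it is selected. We use this without further comment. For instance, with $t=0$, free moves lead from $0^m$ to $0^{m-1}1$ and, if $m\ge3$, on to $0^{m-2}11$.

The idea of the construction is as follows. The sum in $C$ penalizes a 1 that stands to the left of a 0. A collision lets a 1 and a 0 pass through each other at no cost, and unit $t$ detects the result and holds it in place.

**Lemma 6** Suppose that $t$ and $z_1$ are not locked, and that free moves lead from $t=0$, $z=0^m$ into $T$. Then the strength vector of the lasso is deceptive.

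**Proof**
We check the conditions of Lemma 4.

(i) On $T$ we have $h(t)=\frac12$, $h(z_1)\ge1$ and $h(z_j)\le-1$. So every move leaving $T$ costs at least $\frac12$.

(ii) Consider the pair $(t,z_1)$ in a configuration outside $T$.

- If it is $(1,1)$, then $z_j=1$, and a set containing $t$ leads to $(0,1)$.
- From $(0,1)$, a set containing $z_1$ leads to $(0,0)$ or $(1,0)$. It leads to $(0,0)$ if it omits $t$.
- From $(1,0)$, a set containing $t$ leads to $(0,0)$ or $(0,1)$. It leads to $(0,0)$ if it omits $z_1$.

Some generated set contains exactly one of $t,z_1$, so $(0,0)$ can be reached. Next let $z_2,\dots,z_m$ in turn copy their left neighbours. The initial zeros are kept, and $t$ stays 0 by (R1). This reaches $t=0$, $z=0^m$, and the hypothesis applies.

(iii) Let $k\in T$ and $l=k^*_{\mathcal U}$. By (i), $l\in T$. Writing $k_i=k(z_i)$ and $l_i=l(z_i)$, we obtain from (1)
$$D_{kl}=1-\sum_{i=1}^{m-1}\big(k_i(1-l_{i+1})+l_i(1-k_{i+1})\big).$$
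The sum counts the steps from 1 to 0 in the two sequences $k_1,l_2,k_3,\dots$ and $l_1,k_2,l_3,\dots$. Each begins with 1 and has 0 in position $j$, so the sum is at least 2. By (3), $\tilde C_k\le D_{kl}\le-1$. ∎

**Lemma 7** Suppose that no adjacent units are locked, and that a triangle of $\Gamma$ contains two colliding units. Then some labelling of this triangle as a lasso with $m=j=2$ has a deceptive strength vector.

**Proof**
Call the intersection of a generated set with the triangle a *trace*. We choose a labelling in which $z_1,z_2$ collide. With $t=0$, free moves then give $00\to01\to10$. By Lemma 6 it suffices to go on into $T$.

If the whole triangle and a singleton are both traces, let the singleton be $\{t\}$. It takes $t=0$, $z=10$ into $T$.

Otherwise some pair is a trace. If not, the collision would make the triangle the only nonempty trace, and its units would be locked. Let $t$ be the unit outside this pair. If the triangle were the only trace containing $t$, then no singleton would be a trace, and the pair would be locked. So some trace contains $t$ and omits a unit of the pair, which we name $z_2$. This trace takes $t=0$, $z=10$ to a state with $t=1$ and $z_2=0$. The trace $\{z_1,z_2\}$ then leads into $T$ by (R3). ∎

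**Lemma 8** Suppose that no adjacent units are locked. A lasso with $m\ge3$ has a deceptive strength vector if one of the following holds.

(I) The units $z_{m-2},z_{m-1}$ collide, and some generated set contains $z_m$ but neither of them.

(II) The units $z_{m-1},z_m$ collide, and each of $z_{m-2},z_{m-1}$ lies in a generated set that omits $z_m$.

**Proof**
By Lemma 6 it suffices to lead $t=0$, $z=0^m$ into $T$ by free moves. The first two steps use only (R2). In the third we check that $t$ allows this.

*Step 1: reaching $0^{m-3}100$.* We display the last three letters.

Under (I), first reach $011$. A set containing $z_{m-2}$ and $z_{m-1}$ exchanges their states and gives $101$. A set containing $z_m$ but neither of them then gives $100$.

Under (II), first reach $001$, and exchange the last two states to obtain $010$. A set containing $z_{m-2}$ but not $z_m$ gives $100$ if it contains $z_{m-1}$, and $110$ otherwise. In the latter case a set containing $z_{m-1}$ but not $z_m$ gives $100$.

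*Step 2: reaching $10^{m-1}$.* Suppose that the only 1 is in position $i$, where $2\le i\le m-2$. All zeros can be kept, because those on the left are preceded by $z_0=0$ and there are at least two on the right.

Select a set containing $z_{i-1}$, and let $z_{i-1}$ copy $z_i$. If the set contains $z_i$, then $z_i$ becomes 0 in the same move. If not, next select a set containing $z_i$, and let $z_i$ copy $z_{i+1}$ while $z_{i-1}$ keeps its state. In either case the only 1 is now in position $i-1$. Repeat until $i=1$.

*Step 3: entering $T$.* Along this route $z_1=1$ occurs only in the final word and possibly in the word just before it. By (R1), $t$ therefore equals 0 at the start of every move used so far. If $t$ turns on in the last move, we are in $T$.

Otherwise select a set containing $t$, choosing one that omits $z_1$ if possible. Then $t$ turns on. Unit $z_j$ can stay 0, since it lies in a block of $m-1\ge2$ zeros. If the set omits $z_1$, we are in $T$. If every generated set containing $t$ contains $z_1$, then some generated set contains $z_1$ but not $t$, as the two are not locked. By (R3) that set now leads into $T$. ∎

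**Proof of Theorem 1(ii)**
Let $(u,v,w)$ be a defect, and let $V$ be a generated set containing $w$ but not $u$. Since $u,w$ are not locked, some adjacent pair is not locked. If some other adjacent pair is locked, connectivity provides a path as in Lemma 5, and we are done. So assume that no adjacent units are locked. By Lemma 7 we may also assume that no colliding pair lies in a triangle. The two ends of any defect are then non-adjacent.

(a) If $v\notin V$, put $(z_{m-2},z_{m-1},z_m)=(u,v,w)$, which gives (I). If $v\in V$, put $(z_{m-2},z_{m-1},z_m)=(w,v,u)$, which gives (II).

Extend this path beyond $z_{m-2}$ for as long as possible, and call its new end $t$. At least one unit is added, because $z_{m-2}$ has a second neighbour and this neighbour is not $z_m$. All neighbours of $t$ lie on the path, and there are at least two. We obtain a lasso with $m\ge3$, and Lemma 8 applies.

(b) By Property 2, a path $(u,v,w)$ is now a defect exactly when $u,v$ collide and $u,w$ are not locked. Moreover, a lasso with $m\ge 3$ whose last three units form a defect, in either order, satisfies (I) or (II):

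- for the order $(w,v,u)$, Property 2 gives (II);
- for the order $(u,v,w)$ with $v\notin V$, condition (I) holds;
- for the order $(u,v,w)$ with $v\in V$, the units $v,w$ collide and Property 2 gives (II).

To find such a lasso, extend the path $u,v,w$ to a spanning tree and add one further edge of $\Gamma$. Orient the resulting cycle cyclically, and orient the other edges of the tree towards it. Each unit $y$ then has one successor $\varphi(y)$, and $\varphi(\varphi(y))\ne y$.

Put $z=\varphi(v)$. If $z\notin\{u,w\}$, then $(z,v,w)$ is a defect when $z$ is locked to $u$, and $(u,v,z)$ is a defect when it is not. In all cases there is thus a defect with middle unit $v$, one end $z$, and other end $y\in\{u,w\}$. Since $y\neq\varphi(v)$, we have $\varphi(y)=v$.

Follow successors $y,v,z,\dots$, and let $t$ be the last unit before the first repetition. Then $t\ne z$, because $z$ is not adjacent to $y$. The reversed sequence, together with the edge $\{t,\varphi(t)\}$, is a lasso with $m\ge3$ that ends in $z,v,y$. Lemma 8 completes the proof. ∎

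### 4.3 Regular Parallelism

Part (iii) of Theorem 1 follows from a criterion on the strengths that is valid on every pattern.

**Definition 11** Given a configuration $x$, switch the units that are on in $x$, so that $x$ becomes $\mathbf 0$. Let $\hat C$ be the consensus function obtained by then replacing every $s_{uv}$ by $s_{uv}^+$ and keeping the biases. We call $x$ *dominant* if $\hat C_k<0$ for all $k\ne\mathbf 0$.

**Lemma 9** If the signs of the nonzero edge strengths are balanced and $\mathcal R_{opt}=\{x\}$, then $x$ is dominant.

**Proof**
By Property 1 we may start with all $s_{uv}\ge0$. Switch the set $W$ of units that are on in $x$. Edges leaving $W$ become nonpositive, and the others stay nonnegative. Hence $\hat C_k=C_{k'}+C_{k''}$, where $k'$ and $k''$ are the parts of $k$ inside and outside $W$. Both terms are at most $C_{\mathbf 0}=0$, and one is negative if $k\ne\mathbf 0$. ∎

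The next proof compares two chains in the stochastic order, a method that Okada & Tercieux [2012] used for sequential dynamics.

**Theorem 3** Let $G$ be regular and $x$ dominant. Then $\mathcal R_{opt}=\tilde{\mathcal R}_{opt}=\{x\}$ and $q_x\to1$.

**Proof**
Assume $x=\mathbf 0$. Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. Comparing (1) edge by edge gives
$$D_{kl}\le\hat C_{k\vee l}+\hat C_{k\wedge l}.$$
The right side is negative for $k\ne\mathbf 0$. Together with (3) this proves the first claim.

Define a chain $Q$ that uses $G$ and the fields $\hat h$ of $\hat C$, with one modification: when the selected set has two or more units, no unit is turned off. If $k\le l$, then $h_k\le\hat h_k\le\hat h_l$. Using the same sets and the same uniform random variables thus couples the chains so that $P$ stays below $Q$. Since $G$ is regular, $Q$ is irreducible and aperiodic. Its stationary distribution $\pi$ satisfies $q_{\mathbf 0}\ge\pi_{\mathbf 0}$.

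Put $\nu_k=e^{\tau\hat C_k}$. If $k$ and $l$ differ in one unit, then selecting that unit alone gives
$$\nu_kQ_{kl}\ge g\,\frac{\nu_k\nu_l}{\nu_k+\nu_l}\ge\frac g2\min(\nu_k,\nu_l).\tag{5}$$
If $k\ne l$, and $r$ agrees at each unit with $k$ or with $l$, then
$$\nu_kQ_{kl}\le\nu_r.\tag{6}$$
To prove (6), note that a transition of $Q$ either turns off a single unit or has $l\ge k$. In the first case $Q_{kl}\le\nu_l/(\nu_k+\nu_l)$ and $r\in\{k,l\}$. In the second case, as the edge strengths of $\hat C$ are nonnegative,
$$Q_{kl}\le\prod_{u:\,r(u)>k(u)}e^{\tau\hat h_k(u)}\le\nu_r/\nu_k .$$

Let $f_k=\pi_k/\nu_k$, and let $X$ be a nonempty proper subset of $\mathcal R$. Let $\Lambda$ be the largest value of $\min(\nu_k,\nu_l)$ over pairs $k\in X$, $l\notin X$ that differ in one unit. By (5), the stationary flow out of $X$ is at least $\frac g2\Lambda\min_Xf$.

A shortest path of single changes from $k\notin X$ to $l\in X$ crosses the boundary of $X$. Applying (6) to both ends of a crossing step gives $\nu_kQ_{kl}\le\Lambda$. So the flow into $X$ is at most $4^n\Lambda\max_{\mathcal R\setminus X}f$. The two flows are equal, and therefore
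$$\min_Xf\le(2\cdot4^n/g)\max_{\mathcal R\setminus X}f .$$

List the configurations by decreasing $f$ and apply this to every initial segment. It follows that $\max f/\min f$ is bounded independently of $\tau$. Since $f_{\mathbf 0}\le1$, we obtain $\pi_k=O(\nu_k)\to0$ for all $k\ne\mathbf 0$. ∎

**Proof of Theorem 1(iii)**
All signs on a tree are balanced, so Lemma 9 and Theorem 3 apply. ∎

**Remark.** A configuration is dominant exactly when it is the unique maximizer on $[0,1]^{\mathcal U}$ of the standard linear programming relaxation of $C$ [Hammer, Hansen & Simeone, 1984],
$$L(y)=\sum_ua(u)y_u+\sum_{s_{uv}>0}s_{uv}\min(y_u,y_v)+\sum_{s_{uv}<0}s_{uv}(y_u+y_v-1)^+ .$$
Indeed, $L$ is concave and commutes with switching. On $[0,\frac12]^{\mathcal U}$ it equals $\int_0^{1/2}\hat C_{[y>\lambda]}\,d\lambda$, where $[y>\lambda]$ is the indicator of $\{u:y_u>\lambda\}$. So every regular mechanism finds the optimum whenever this relaxation has a unique solution and that solution is integral, even if some cycles are frustrated.

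## 5 Implications

Zwietering & Aarts single out fair machines as the practically relevant ones. For these, coherence reduces to a short list.

**Theorem 4** Let $\Gamma$ contain a cycle and let $G$ be fair. The conjecture holds for all generic strength vectors if and only if

(i) $G$ is limited, or

(ii) $G$ is full, or

(iii) $\Gamma$ is bipartite with sides $X,Y$, and every generated set is one of $\emptyset,X,Y,\mathcal U$.

In every other case a deceptive vector exists.

**Proof**
All three kinds of mechanism are coherent. Conversely, let $G$ be coherent and let $u,v$ collide. By Property 2, every other neighbour of $v$ is locked to $u$, and so collides with $v$. By connectivity the collision graph is all of $\Gamma$. Lemma 2 then gives (ii) or (iii). The result now follows from Theorem 1. ∎

For regular mechanisms the classification can be refined to prescribed signs.

**Theorem 5** Let $G$ be regular and not limited, and prescribe a sign for each edge of $\Gamma$.

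(i) If the signs are balanced, then for every generic vector with these signs the conjecture holds and $q$ concentrates on the maximizer of $C$.

(ii) Otherwise there is a deceptive vector with exactly these signs.

**Proof**
(i) Combine Lemma 9 and Theorem 3.

(ii) Let $Z$ be a frustrated cycle and $e$ an edge whose ends collide. If $e$ is a chord of $Z$, it divides $Z$ into two cycles through $e$. One of them is frustrated, and we replace $Z$ by it.

There is now a lasso with cycle $Z$ and $\{z_{m-1},z_m\}=e$. If $e$ lies on $Z$, take $Z$ itself. Otherwise join $e$ to $Z$ by a shortest path, possibly of length zero.

Regularity implies that no two units are locked, and that (II) holds if $m\ge3$. By Lemma 8, or by Lemma 7 if $m=2$, there is a deceptive vector that is nonzero on precisely the edges of the lasso and has one negative edge on $Z$. By Property 1 it can be switched to have the prescribed signs on the lasso. Finally, give the other edges sufficiently small strengths of the prescribed signs. ∎

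### 5.1 Applications

We first consider the two usual forms of partial parallelism. In one, each unit is selected independently with probability $\alpha\in(0,1)$. In the other, a uniformly random set of a fixed size between 2 and $n-1$ is selected. Both are fair, and in both every path of three units is a defect. They therefore admit deceptive strengths on every pattern with a cycle. Independent selection is also regular, so it finds the optimum for all generic strengths exactly when $\Gamma$ is a tree.

Zwietering & Aarts show that $\tilde{\mathcal R}_{opt}=\mathcal R_{opt}$ when $\alpha$ is below a critical value $\alpha_c$. This does not guarantee that the machine maximizes the consensus, since our constructions depend only on the family of generated sets. A small generic instance is
$$C=11uv+19vw-20uw-2u-10v-10w .$$
Its unique optimum is $uvw=000$, while $C_{011}=-1$ and $\tilde C_{011}=-2$. Under independent selection every move out of $011$ costs at least 9. The moves
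$$100\to010\to011,\qquad 101\to001\to011,\qquad 111\to011$$
are free, and the moves $000\to100$ and $110\to100$ cost 2 and 1. By Lemma 1, $q_{011}=1-O(e^{-7\tau})$ for every $\alpha\in(0,1)$.

Coherent mechanisms other than limited and full parallelism also exist on non-bipartite patterns. Let $u$ be a unit that lies in no triangle. Generate the set $\{u\}\cup N(u)$ and the pairs $\{u,z\}$ with $z$ not adjacent to $u$. The collision graph is the star at $u$. Every generated set contains $u$, and the neighbours of $u$ are locked, so there is no defect. By Theorem 2 the joint stationary law of all units other than $u$ is exactly their Boltzmann marginal, at every $\tau$.

## 6 Conclusions

Limited and full parallelism are instances of one local condition, coherence, and this condition suffices for the conjecture of Zwietering & Aarts to hold at generic strengths. It is also necessary on every connected pattern of minimum degree at least two and, for fair or regular mechanisms, on every connected pattern with a cycle. In these settings a single defect produces an open set of machines that maximize neither the consensus nor the extended consensus. For regular mechanisms with a collision, the conjecture holds generically precisely on trees or, when signs are prescribed, precisely for balanced signs.

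Two cases are not completely classified here. They are trees with a non-regular mechanism, and patterns with both a cycle and a unit of degree one under a mechanism that is neither fair nor regular. Theorem 1(i) and Lemmas 5, 7 and 8 still apply to them. All results concern the stationary distribution for a fixed $G$; cooling schedules and rates of mixing have not been considered.
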